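# The Price of Certifying Second-Order Stationary Points in Private Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of deciding whether a given model is a second-order stationary point (SOSP) when $m$ clients, each with $n$ records, require record-level differential privacy against an untrusted server. Let $d$ be the model dimension and $N=\sqrt m\,n\epsilon$. The known procedure shares noisy Hessians and has curvature error $\tilde O(d/N)$. We prove that every protocol with $o(\log d)$ rounds has error $\Omega(\min\{1,d^{1-o(1)}/N\})$, although the answer is one bit and the messages are arbitrary. With more interaction, the optimal privacy term is $\tilde\Theta(\sqrt d/N)$. Between these regimes, certification at tolerance $\gamma$ takes $\Theta(\log d/\sqrt\gamma)$ rounds. The corresponding first-order test is dimension-free in a single round. The proof rests on a new communication lower bound for testing positive semidefiniteness. That bound also shows that the pass count of the Lanczos method is optimal for estimating the spectral norm with $d^{2-\Omega(1)}$ bits of memory.

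## 1 Introduction

Models are increasingly trained on sensitive records held by several institutions, and differential privacy (DP) is the standard way to limit what training reveals. For non-convex losses a small gradient is a weak guarantee, because saddle points have it too. Recent private algorithms therefore aim for second-order stationary points (Ganesh et al., 2023; Liu & Talwar, 2024; Tao et al., 2025).

Choosing among iterates, or validating a trained model, requires a test of second-order stationarity. A trusted curator can run this test with no polynomial dependence on the dimension, by perturbing the smallest Hessian eigenvalue. In distributed learning no client knows that eigenvalue. Tao et al. (2025, Section 6) let clients publish noisy Hessians and obtain an error linear in $d$. They conclude that private model selection is impractical in high dimension, and this is a main motivation for their learning algorithm.

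Their conclusion comes from the analysis of one procedure. We determine how much of the cost belongs to the problem itself.

**Our Contributions.** Write $N=\sqrt m\,n\epsilon$.

**1. A Round Lower Bound for a One-Bit Spectral Question:** Three parties exchanging $d^{2-\theta}$ bits need $\Omega(\theta^2\log d/\sqrt\gamma)$ messages to decide whether the sum of their bounded matrices is positive semidefinite or has an eigenvalue below $-\gamma$ (Theorem 1). The messages may be arbitrary functions of the inputs.

**2. Error Rates for Private Certification:** Sharing Hessians is optimal, up to a factor $d^{o(1)}$, among all protocols with $o(\log d)$ rounds (Theorem 2). Further interaction saves a factor $\sqrt d$ and no more (Theorem 3). The privacy terms, when below a constant, are as follows.

| Quantity tested | Rounds | Privacy term |
|---|---|---|
| Gradient norm, up to a constant factor | 1 | $\tilde O(1/N)$ |
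| Smallest Hessian eigenvalue | $o(\log d)$ | $d^{1-o(1)}/N$ necessary, $\tilde O(d/N)$ sufficient |
| Smallest Hessian eigenvalue | unrestricted | $\tilde\Theta(\sqrt d/N)$ |

**3. Applications to Model Selection and Streaming:** The lower bound already holds for choosing between two models. Interaction removes the dimension restriction that Tao et al. found for selection (Theorem 4). We also obtain a tight pass bound for spectral norm estimation (Corollary 2).

Related work, standard facts and all proofs are in the Appendix.

## 2 Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The letters $c,C$ denote small and large absolute constants that may change from line to line. The notation $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

**Stochastic Optimization** Client $j\in[m]$ holds $n$ independent records from a distribution $\mathcal D_j$. These distributions may differ. The population risk is $F(x)=\frac1m\sum_j\mathbb E_{z\sim\mathcal D_j}f(x;z)$ for $x\in\mathbb R^d$.

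**Assumption 1.** Each $f(\cdot;z)$, its gradient and its Hessian are 1-Lipschitz, and $\sup F-\inf F\le1$.

These are the assumptions of Tao et al. with all constants set to one.

**Definition 1** ($\alpha$-SOSP). A point $x$ is an $\alpha$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\sqrt\alpha\,I$.

**Distributed Learning and Privacy** In each round the server broadcasts a message. Every client replies with a message computed from its records, its own coins and the history. Message length and computation are unrestricted. The transcript $\Pi$ consists of all messages and the server's coins.

**Definition 2** (Inter-client record-level DP). A protocol is $(\epsilon,\delta)$-ICRL-DP if $\mathbb P[\Pi\in A]\le e^\epsilon\,\mathbb P[\Pi'\in A]+\delta$ for every event $A$, whenever $\Pi,\Pi'$ come from inputs that differ in one record of one client.

Throughout, $m\ge3$, $d\geq 2$, $\epsilon\le1$, $0<\delta\le(\epsilon/d)^4$ and $N:=\sqrt m\,n\epsilon$.

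**Definition 3** (Certification). A protocol certifies with tolerance $\gamma$ at a public point $x$ if, for all $\mathcal D_1,\dots,\mathcal D_m$:

- it accepts with probability at least $2/3$ when $\nabla^2F(x)\succeq0$;
- it rejects with probability at least $2/3$ when $\lambda_{\min}(\nabla^2F(x))\le-\gamma$.

Let $\gamma_R$ be the infimum of the $\gamma$ for which every loss under Assumption 1 and every $x$ admit such an ICRL-DP protocol with $R$ rounds. Let $\gamma_\infty=\inf_R\gamma_R$.

**Blackboard Protocols** Three parties write messages on a public board in a fixed speaking order. The protocol has *cost* $s$ if, for each value of the coins, its transcript takes at most $2^s$ values.

## 3 Gaps and Limitations in State-of-the-Art

**Gaps in Private SOSP Selection** Algorithm 4 of Tao et al. (2025) gives
$$\gamma_1\le\tilde O\big(d/N+1/\sqrt{mn}\big).\tag{1}$$
They prove no lower bound. Lower bounds for private estimation do not supply one, because they use the high dimension of the output. Here the output is one bit, which a trusted curator could release cheaply.

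**Limitations of Existing Spectral Lower Bounds** The bound $\Omega(\log d/\sqrt{\mathrm{gap}})$ of Simchowitz et al. (2018) concerns matrix-vector queries. The quadratic bound of Li & Woodruff (2016) concerns non-adaptive linear sketches. Kacham & Woodruff (2023) allow adaptive linear measurements, but require the algorithm to recover a planted matrix. A client, however, can send any function of its Hessian, and a tester need not recover anything. We must therefore bound the total variation distance between two laws of a nearly quadratic-size, nonlinear, interactive transcript.

## 4 Curvature Testing as a Communication Problem

### 4.1 Our Approach: Random Rotations on a Graph of Large Girth

Let $D$ be a large absolute constant. Fix $\theta\in(0,1]$ with $d^\theta\ge C$, and set
$$L\in\{1,\dots,\lfloor d^{\theta/20}\rfloor\},\qquad h=\Big\lfloor\frac{\theta\log d}{40\log D}\Big\rfloor,\qquad k=hL,\qquad\Delta=\frac1{54L^2}.\tag{2}$$

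Take a $D$-regular graph $(V,E)$ of girth at least $h+3$ with $|V|\le D^{h+3}$ (Fact 3). Orient each edge $e=(a,b)$ and subdivide it into a path of $3L$ *links*. The $i$-th link belongs to party $i\bmod3$. The subdivided graph has at most $2LD^{h+4}$ nodes. Give each node a block of $q=\lfloor d/\#\text{nodes}\rfloor$ coordinates, so that
$$q\ge cd/(LD^h)\ge cd^{0.92}.$$

Each link carries a rotation $O_{e,i}\in SO(q)$, known only to its owner. The matrix to be tested is the connection Laplacian
$$x^\top\mathcal Lx=\sum_{\text{links }u\to w}\|x_w-O_{u\to w}\,x_u\|^2.$$
It is a sum of three matrices of norm at most $2D$, one for each party.

Put $U_{ab}=U_e=O_{e,3L}\cdots O_{e,1}$ and $U_{ba}=U_e^\top$. Attach a hidden unit vector $v_a\in\mathbb R^q$ to each $a\in V$. Let $\varphi(t)\propto e^{q^2t}$ be normalized so that $\varphi(\langle y,v\rangle)$ has mean one for a unit $y$ and a uniform unit $v$. Define
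$$\varphi_e=\varphi(\langle U_ev_a,v_b\rangle),\qquad\varphi_S=\prod_{e\in S}\varphi_e\quad(S\subseteq E).$$
Let $\mathbb P_S$ have density $\varphi_S$ with respect to independent Haar rotations and uniform hidden vectors. Under $\mathbb P_\emptyset$ the rotations are independent. Under $\mathbb P_E$ each $U_{ab}$ carries $v_a$ close to $v_b$.

**Lemma 1** (Spectral Separation). We have $\mathbb P_\emptyset[\lambda_{\min}(\mathcal L)\ge\Delta]\ge0.99$ and $\mathbb P_E[\lambda_{\min}(\mathcal L)\le\Delta/2]\ge0.99$.

### 4.2 Indistinguishability Analysis

We pass from $\mathbb P_\emptyset$ to $\mathbb P_E$ one edge at a time. The first step is an exact identity: adding one edge affects a test only through the test's correlations with long products of rotations.

For unit vectors $y,v$ and $\xi\perp y$, let $K(y,v)\xi=(\xi y^\top-y\xi^\top)v$. This is a linear contraction from $y^\perp$ to $v^\perp$. Write $\nabla_b$ for the spherical gradient in $v_b$.

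**Lemma 2** (Adding One Edge). Let $e=(a,b)\notin S$. There is a vector $\xi_0\perp v_b$, depending only on $(U_ev_a,v_b)$, with $\mathbb E_S\|\xi_0\|\le\pi$, such that every bounded function $\phi$ of the rotations satisfies
$$\mathbb E_{S\cup\{e\}}\phi-\mathbb E_S\phi=-\sum_{\text{walks}}\mathbb E_S\Big[\phi\cdot\big\langle\xi_h,\nabla_{b_h}\log\varphi_{b_hb_{h+1}}\big\rangle\Big].\tag{3}$$
The sum is over non-backtracking walks $(a,b_0=b,b_1,\dots,b_{h+1})$ whose edges after the first lie in $S$. Along each walk, $\xi_{j+1}=K(Uv_{b_j},v_{b_{j+1}})\,U\xi_j$ with $U=U_{b_jb_{j+1}}$.

The second step shows that a short protocol barely correlates with such a product. The correlation decays exponentially in the ratio of the product's length to the number of messages.

**Lemma 3** (Products of Rotations). Let $O_1,\dots,O_k$, $k\ge2$, be independent Haar elements of $SO(p)$, with $O_i$ held by party $i\bmod3$. Let $\Pi$ be the transcript of a deterministic protocol with $J\geq1$ messages and cost $s\ge p$. If $\varkappa:=CkJ\sqrt s/p\le1$, then
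$$\frac1p\,\mathbb E\big\|\mathbb E[O_k\cdots O_1\mid\Pi]\big\|_F^2\le3\,\varkappa^{\frac k{4J}-2}.$$

Lemmas 1–3 are proved in Appendices C.1–C.3. The last two give our communication bound, proved in Appendix C.4.

**Theorem 1.** With parameters as in (2), every blackboard protocol with cost at most $d^{2-\theta}$ and at most $c\theta^2L\log d$ messages satisfies
$$\big|\mathbb P_E[\text{accept}]-\mathbb P_\emptyset[\text{accept}]\big|\le1/d.$$

## 5 Error Rate for Certifying SOSP under DP

Privacy does not limit the length of a message, but it limits the information in it. The next lemma is a version of the score attack (Cai et al., 2023; 2024).

**Lemma 4** (Fisher Information). Split the clients into groups, and let the records in group $g$ be $\mathcal N(\mu_g,I)$ in dimension at most $d^2$. The transcript of an ICRL-DP protocol has a density $\mathsf p_\mu$ with respect to its law at $\mu=0$. This density is positive, smooth in $\mu$, and a product of one factor for each $\mu_g$. Moreover,
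$$\mathbb E_\mu\|\nabla_\mu\log\mathsf p_\mu(\Pi)\|^2\le36N^2.$$

Now split the clients into three nearly equal groups, one for each party, and let $\lambda=\min\{1,d^{1-\theta}/N\}$. A record in group $g$ consists of the label $g$ and, for each link $l$ of party $g$, the matrix
$$Z_l=\lambda O_l+W_l/\sqrt q,\tag{4}$$
where $W_l$ has fresh standard Gaussian entries.

**Lemma 5** (Private Transcripts). Run an ICRL-DP protocol with $R\le c\theta^2L\log d$ rounds on the records (4). Its transcript laws under $\mathbb P_\emptyset$ and $\mathbb P_E$ are within total variation distance $0.05$.

This yields our main result. See Appendices D.1–D.3 for the proofs.

**Theorem 2.** Let $\theta\in(0,1]$, $d^\theta\ge C$, and let $L\le d^{\theta/20}$ be a positive integer. If $R\le c\theta^2L\log d$, then
$$\gamma_R\ge\frac c{L^2}\min\Big\{1,\frac{d^{1-\theta}}{\sqrt m\,n\epsilon}\Big\}.\tag{5}$$
This holds even at a point where every loss has zero gradient.

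For the upper bound we use a noisy Chebyshev iteration. As in the escape procedure of Tao et al., the privacy noise is the only perturbation, and the decision depends on how far the iterate moves.

---

**Algorithm 1:** Interactive Private Curvature Test

**Input:** point $x$, tolerance $\gamma\le1$, failure parameter $\omega\le1/10$

1. Set $R=\lceil C\gamma^{-1/2}\log\frac d{\gamma\omega}\rceil$, $\ \sigma^{-1}=R^{3/2}\big(\sqrt d+\sqrt{2\log(R/\omega)}\big)$ and $u_0=u_{-1}=0$.
2. For $t=1,\dots,R$:
   - Client $j$ sends $y_j=\hat H_ju_{t-1}+\mathcal N(0,\frac{m\sigma^2}4I)$, where $\hat H_j$ is its empirical Hessian at $x$.
   - The server sets $u_t=(2-\gamma)u_{t-1}-\frac2m\sum_jy_j-u_{t-2}$.
   - If $\|u_t\|>1$, the server stops and **rejects**.
3. **Accept.**

---

**Lemma 6.** Suppose $\gamma$ exceeds $\sqrt{dT}/N+1/\sqrt{mn}$ by a sufficiently large polylogarithmic factor. Then running Algorithm 1 at $T$ points is ICRL-DP. At each point, with probability at least $1-2\omega$, it accepts if $\lambda_{\min}(\nabla^2F(x))\ge-\gamma/4$ and rejects if $\lambda_{\min}(\nabla^2F(x))\le-\gamma$.

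**Theorem 3.** With unrestricted interaction,
$$c\min\{1,\sqrt d/N\}\le\gamma_\infty\le\tilde O\big(\sqrt d/N+1/\sqrt{mn}\big).$$

**Corollary 1.**

(i) If $1\le R\le c\log d$, then $\gamma_R\ge c\min\{1,\,d\,e^{-C\sqrt{R\log d}}/N\}$.

(ii) Let $d^\theta\ge C$, $N\le d^{1-\theta}$ and $d^{-\theta/10}\le\gamma\le c$, and let $\gamma$ satisfy Lemma 6 with $T=1$. The least number of rounds needed for tolerance $\gamma$ lies between $c\theta^2\log d/\sqrt\gamma$ and $C\log d/\sqrt\gamma$.

These are proved in Appendices D.4 and D.5.

**Remark 1.** Part (i) matches the privacy term in (1) up to $d^{o(1)}$ and logarithms whenever $R=o(\log d)$. The lower bound uses heterogeneous data, at least three clients, and the absence of a trusted aggregator. We leave open the case of two clients, and whether $\theta^2$ can be replaced by $\theta$.

## 6 Application to Model Selection and Streaming

In model selection the server has $T$ candidates, chosen independently of the records, and must return a good one.

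**Theorem 4.**

(i) Under the conditions of Theorem 2, let $\gamma$ be the right side of (5). There are a loss and two points with zero gradient for which the following holds. Suppose one point is promised to be a $0$-SOSP and the other to have a Hessian eigenvalue at most $-\gamma$. No $R$-round ICRL-DP protocol identifies the SOSP with probability $2/3$ on all such instances.

(ii) There is an ICRL-DP protocol with $\tilde O(\alpha^{-1/4})$ rounds that, given $T$ candidates including an $\alpha$-SOSP with $\alpha\in(0,1]$, returns with probability $1-\omega$ an $\alpha'$-SOSP, where
$$\alpha'=16\alpha+\tilde O\Big(\frac1{\sqrt{mn}}+\frac{\sqrt T}N+\frac{dT}{N^2}\Big).$$
Its gradient test takes one round and contributes no dependence on $d$.

**Remark 2.** The selection bound of Tao et al. contains the term $d^2T/N^2$, and their Remark 3 requires $d\le N^{6/13}$. In their setting $T=\tilde O(\alpha^{-5/2})$ and $\alpha\ge(mn)^{-1/3}+(\sqrt d/N)^{2/5}$. Part (ii) then gives $\alpha'=\tilde O(\alpha)$ in every dimension. The extra dimension cost they observed is thus unavoidable in few rounds and removable with more.

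Theorem 1 also has a consequence that does not involve privacy.

**Corollary 2.** Let $d^\theta\ge C$ and $d^{-\theta/10}\le\gamma\le c$. Suppose an algorithm makes $P$ passes over the rows of any matrix $X\in\mathbb R^{3d\times d}$, uses $M$ bits of memory, and estimates $\|X\|$ within a factor $1\pm\gamma$ with probability $2/3$. If $3PM\le d^{2-\theta}$, then $P\ge c\theta^2\log d/\sqrt\gamma$.

Lanczos or Chebyshev iteration uses $O(\log d/\sqrt\gamma)$ passes and stores $O(d)$ numbers. The proofs for this section are in Appendix E.

## A Related Work

**Private Second-Order Optimization** Ganesh et al. (2023) select an SOSP with AboveThreshold in the central model. Liu & Talwar (2024) improve the learning rate to $\tilde O(n^{-1/3}+(\sqrt d/n\epsilon)^{1/2})$. Tao et al. (2025) introduce the distributed selection problem studied here. Algorithm 1 is a variant of the noisy power method (Hardt & Price, 2014; Aguié et al., 2026), included to show that the lower bounds are tight.

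**Spectral Lower Bounds** The closest results are those in Section 3. Simchowitz et al. note that their query technique adapts to testing. Kacham & Woodruff obtain $\Omega(\log d/\log\log d)$ rounds for recovery from $d^{2-\Omega(1)}$ linear measurements. Needell et al. (2022) test semidefiniteness with linear queries, and Gribelyuk et al. (2025) transfer sketching bounds to integer inputs. Dagan et al. (2019) prove a quadratic one-pass bound for finding a null vector. We know of no earlier nearly quadratic bound for deciding semidefiniteness at a constant gap with arbitrary interactive messages.

**Techniques** Connection Laplacians are studied by Bandeira et al. (2013). Lemma 3 is a continuous relative of pointer chasing (Nisan & Wigderson, 1993) and of the streaming XOR lemma (Assadi & N, 2021). Controlling an arbitrary conditional law through a weak side observation is an idea from pinning and stochastic localization (El Alaoui & Montanari, 2022).

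Our passage from privacy to communication combines three known tools: the score attack, the log-Sobolev bound on mutual information (Aras et al., 2019), and message compression (Harsha et al., 2010; Li & El Gamal, 2018). The lower bound in Theorem 3 follows the disjointness argument of Bar-Yossef et al. (2004). The new steps are Lemmas 2 and 3 and their combination.

## B Useful Facts

**Fact 1** (Meckes, 2019, Theorems 5.16–5.17). On any product of copies of $SO(p)$, $p\ge3$, with Haar measure and the Frobenius metric, smooth positive functions satisfy $\mathrm{Ent}(g)\le\frac Cp\,\mathbb E[\|\nabla g\|_F^2/g]$. Every 1-Lipschitz function satisfies $\mathbb E\exp(cp(g-\mathbb Eg)^2)\le2$.

**Fact 2** (Bandeira & van Handel, 2016). Let $X$ be a symmetric matrix of order at most $d$ with independent centered Gaussian entries on and above the diagonal. If each entry has variance at most $\sigma_*^2$ and each row has total variance at most $\sigma^2$, then $\mathbb E\|X\|\le C(\sigma+\sigma_*\sqrt{\log d})$.

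**Fact 3** (Erdős & Sachs, 1963). For $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $D^g$ vertices.

**Fact 4** (Li & El Gamal, 2018, proof of Theorem 1). Given a public i.i.d. sequence from a law $Q$, a party that knows a law $P\ll Q$ can choose a random index $\iota$ such that the $\iota$-th sample has law $P$ and $\mathbb E\log\iota\le\mathrm{KL}(P\|Q)+2$.

**Fact 5** (Bun & Steinke, 2016). Answering $t$ adaptive queries of $\ell_2$-sensitivity $S$ with Gaussian noise of standard deviation at least $CS\sqrt{t\log(1/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP.

**Fact 6** (Rectangle property). If the parties' inputs are independent, they remain independent given any prefix of the transcript. This follows by induction, since each message depends only on the history and one party's variables.

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

**The law $\mathbb P_\emptyset$.** The $U_e$ are independent and Haar. Let $A$ be the symmetric block matrix on $V$ with blocks $U_e$ and $U_e^\top$. We compare it with a Gaussian matrix.

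Let $G'$ have i.i.d. $\mathcal N(0,1/q)$ entries. Let $\Sigma$ be, with equal probability, the identity or the sign flip of a uniformly random coordinate. Then $U_e\Sigma$ is Haar on $O(q)$, so by polar decomposition $G_e=U_e\Sigma(G'^\top G')^{1/2}$ has the law of $G'$.

By Cauchy–Schwarz, the nuclear norm satisfies $\mathbb E\|G'\|_*\ge(\mathbb E\|G'\|_F)^2/\mathbb E\|G'\|\ge q/4$. Hence $\mathbb E[G_e\mid U_e]=c_qU_e$ with $c_q\ge1/8$. Using independent copies for different edges, Jensen's inequality and Fact 2 give $\mathbb E\|A\|\le C\sqrt D$. Fix $D$ so that this is at most $D/200$. Then $\|A\|\le D/2$ with probability at least $0.99$.

On this event, put $\ell=3L$ and let $\mathcal E_e$ be the part of $x^\top\mathcal Lx$ on edge $e$. Cauchy–Schwarz along each edge gives
$$\frac D2\sum_{a\in V}\|x_a\|^2\le\sum_{e=(a,b)}\|x_b-U_ex_a\|^2\le\ell\,x^\top\mathcal Lx.$$
Likewise, each interior node $w$ of $e=(a,b)$ has $\|x_w\|^2\le2\|x_a\|^2+2\ell\mathcal E_e$. Summing over nodes,
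$$\|x\|^2\le2\ell D\sum_{a\in V}\|x_a\|^2+2\ell^2x^\top\mathcal Lx\le6\ell^2x^\top\mathcal Lx=\Delta^{-1}x^\top\mathcal Lx.$$

**The law $\mathbb P_E$.** Set $x_a=v_a$ on $V$, and put $O_{e,i}\cdots O_{e,1}v_a$ at the $i$-th interior node of $e=(a,b)$. Then $\|x\|^2\ge|E|$ and $\mathcal E_e=2u$, where $u=1-\langle U_ev_a,v_b\rangle$.

The density of $u$ is proportional to $u^{(q-3)/2}e^{-q^2u}(2-u)_+^{(q-3)/2}$. This is a gamma density times a decreasing function, so $\mathbb Eu\le1/(2q)$. By Markov's inequality, with probability at least $0.99$ the Rayleigh quotient of $x$ is at most $100/q\le\Delta/2$. ∎

### C.2 Proof of Lemma 2

Fix all rotations. Integrals below are over independent uniform hidden vectors.

Let $y=U_ev_a$. Let $u$ be the smooth function of $\langle y,v\rangle$ whose spherical Laplacian in $v$ is $\varphi(\langle y,v\rangle)-1$, and set $\xi_0=\nabla u(v_b)$. On the boundary of a cap centered at $y$, this field is normal and has constant length. Its flux through that boundary is the integral of $\varphi-1$ over the cap, which lies in $[-1,1]$. Integrating over cap radii in $[0,\pi]$ gives $\int\|\nabla u\|\le\pi$. Since $e\notin S$, the rotation $U_e$ is Haar and independent of the hidden vectors under $\mathbb P_S$. Thus $\mathbb E_S\|\xi_0\|\le\pi$.

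Integration by parts in $v_b$ gives
$$\int(\varphi_e-1)\varphi_S=-\sum_{b_1:\,bb_1\in S}\int\langle\xi_0,\nabla_b\log\varphi_{bb_1}\rangle\,\varphi_S.$$

We now extend a walk by one step. Let $j<h$, and write $w=b_j$, $w'=b_{j+1}$, $y=U_{ww'}v_w$ and $\zeta=U_{ww'}\xi_j\perp y$. By the girth bound, $w'$ has not occurred earlier on the walk. So $y$ and $\zeta$ do not depend on $v_{w'}$. The field $\xi_{j+1}=(\zeta y^\top-y\zeta^\top)v_{w'}$ is therefore an infinitesimal rotation of $v_{w'}$, and has zero divergence.

Since $\langle\xi_{j+1},y\rangle=-\langle\zeta,v_{w'}\rangle$, we have
$$\langle\xi_j,\nabla_w\varphi_{ww'}\rangle=-\langle\xi_{j+1},\nabla_{w'}\varphi_{ww'}\rangle.$$
Integration by parts in $v_{w'}$ moves the derivative onto the other edges at $w'$:
$$\int\langle\xi_j,\nabla_w\log\varphi_{ww'}\rangle\,\varphi_S=\sum_{w''\ne w:\ w'w''\in S}\int\langle\xi_{j+1},\nabla_{w'}\log\varphi_{w'w''}\rangle\,\varphi_S.$$
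Apply this $h$ times, multiply by $\phi$, and integrate over the rotations. ∎

### C.3 Proof of Lemma 3

**Setup.** Let $r=\lceil\sqrt s\rceil$ and $\tau=r/p$. The hypotheses imply that $p$ is large, $r\le p/2$ and $k\le\sqrt p$.

Let $G_1,\dots,G_k$ be independent standard Gaussian $p\times r$ matrices, which the protocol does not see. Put $Y_i=(G_i,O_iG_i)$ and $Y=(Y_i)_i$. Let $P_i$ project onto the column span of $G_i$. Given $Y$, the rotations are independent. Each $O_i$ is the known matrix $O_iP_i$ plus a Haar element of $SO(p-r)$ acting between the complementary subspaces. In particular, $\mathbb E[O_i\mid Y]=O_iP_i$.

For an interval $I\subseteq[k]$, let $O_I$ be the ordered product of its rotations. For a family $\mathcal I$ of disjoint intervals, define the unit-norm tensor
$$F_{\mathcal I}=\bigotimes_{I\in\mathcal I}p^{-1/2}O_I.$$
Let $O_{\rm out}$ denote the rotations outside these intervals, and let $\Pi_t$ be the first $t$ messages. Set
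$$\Psi_t(\mathcal I)=\mathbb E\big\|\mathbb E[F_{\mathcal I}\mid\Pi_t,Y,O_{\rm out}]\big\|_F^2.$$
By Jensen's inequality it suffices to bound $\Psi_J(\{[k]\})$. We first establish four rules.

**(a) No messages.** *We have $\Psi_0(\mathcal I)=\prod_I\tau^{|I|}$.*

This follows from $\mathbb E[O_i\mid Y]=O_iP_i$ and $\mathbb EP_i=\tau I$.

**(b) Trimming.** *Deleting an endpoint of an interval does not decrease $\Psi_t$.*

Conditioning on the endpoint's rotation can only increase the expected squared norm. Once known, that rotation acts as an isometry and can be dropped.

**(c) Removing an interval.** *There is $\eta=C_1\tau^2$, with $C_1\ge1$ absolute, such that if $I\in\mathcal I$ and $|I|\ge2$, then*
$$\Psi_t(\mathcal I)\le\tfrac\eta2\,\Psi_t(\mathcal I\setminus\{I\})+Ce^{-cp}.$$

By (b), assume $I=\{i,i+1\}$. Let $\mathcal F=\sigma(\Pi_t,Y,O_{\rm out})$ and $H=\mathbb E[F_{\mathcal I\setminus\{I\}}\mid\mathcal F,O_i,O_{i+1}]$. Cauchy–Schwarz, applied to each coordinate of $H$, gives
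$$\big\|\mathbb E[F_{\mathcal I}\mid\mathcal F]\big\|_F^2\le\frac1p\sup_{\|B\|_F=1}\mathbb E[\langle B,O_I\rangle^2\mid\mathcal F]\cdot\mathbb E[\|H\|_F^2\mid\mathcal F].\tag{6}$$

Given $(Y,O_{\rm out})$, the variable $\langle B,O_I\rangle$ is a $\sqrt2$-Lipschitz function on $SO(p-r)^2$. Its mean has absolute value at most $\|P_{i+1}O_iP_i\|_F$.

Outside an $\mathcal F$-measurable event of probability $Ce^{-cp}$, both of the following hold:
$$\|P_{i+1}O_iP_i\|_F\le r/\sqrt p+1,\qquad\mathbb P[\Pi_t\mid Y,O_{\rm out}]\ge2^{-s}e^{-p}.$$
The first follows from Fact 1 and $\mathbb E\|P_{i+1}O_iP_i\|_F^2=r^2/p$. The second concerns the realized transcript and follows by summing over its at most $2^s$ values.

When both hold, Jensen's inequality applied to the exponential moment in Fact 1 bounds the supremum in (6) by
$$C\big(r^2/p+1+(s+p)/p\big)\le Cr^2/p.$$
On the exceptional event, the left side of (6) is at most one. Since $\mathbb E\|H\|_F^2=\Psi_t(\mathcal I\setminus\{I\})$, rule (c) follows.

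**(d) Removing a message.** *Let $B$ be the set of indices in $\bigcup\mathcal I$ held by the sender of message $t$. For $A\subseteq B$, let $\mathcal I-A$ be the family obtained by deleting these indices and splitting the intervals there. Put $\Lambda=kJ$. Then some $A\subseteq B$ satisfies*
$$\Psi_t(\mathcal I)\le e^{1/J}(2\Lambda/\tau)^{|A|}\,\Psi_{t-1}(\mathcal I-A).$$

Let $\mathcal H=\sigma(\Pi_{t-1},(Y_i)_{i\notin B},O_{\rm out})$, and write $O_B=(O_i)_{i\in B}$, with $G_B,Y_B$ defined likewise. By Fact 6, given $\mathcal H$, the pair $(O_B,G_B)$ is independent of the other parties' rotations. Hence
$$\mathbb E[F_{\mathcal I-A}\mid\mathcal H,O_B,G_B]=\Phi_A(O_B),$$
where $\Phi_A$ is multilinear in the matrices indexed by $B\setminus A$ and has $\mathcal H$-measurable coefficients. Differentiating a matrix product in one factor gives the tensor product of the two remaining pieces. So the coefficient tensor of $\Phi_A$ in its $i$-th argument is $\sqrt p\,\Phi_{A\cup\{i\}}$, up to the order of indices.

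Define
$$a_A=\mathbb E\|\Phi_A(O_B)\|_F^2,\qquad b_A=\mathbb E\big\|\mathbb E[\Phi_A(O_B)\mid\mathcal H,Y_B]\big\|_F^2.$$
Message $t$ is determined by $(\mathcal H,O_B)$. Jensen's inequality therefore gives $\Psi_t(\mathcal I)\le a_\emptyset$. It also gives $b_A\le\Psi_{t-1}(\mathcal I-A)$.

The matrix $\hat O_i=O_iG_iG_i^\top/r$ is a function of $Y_i$. Given $(\mathcal H,O_B)$, the errors $\hat O_i-O_i$, $i\in B$, are independent and centered. They satisfy $\mathrm{Var}\langle X,\hat O_i\rangle\le\frac2r\|X\|_F^2$ for every matrix $X$. So $\Phi_A(\hat O_B)$ is conditionally unbiased for $\Phi_A(O_B)$. The terms of its multilinear expansion in the errors are orthogonal, whence
$$\mathbb E\|\Phi_A(\hat O_B)\|_F^2\le\sum_{A\subseteq A'\subseteq B}(2/\tau)^{|A'\setminus A|}a_{A'}.\tag{7}$$

Choose $A$ to maximize $(2\Lambda/\tau)^{|A|}a_A$. Then (7) is at most $(1+1/\Lambda)^ka_A\le e^{1/J}a_A$. Since $\Phi_A(\hat O_B)$ is determined by $(\mathcal H,Y_B)$,
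$$a_A=\mathbb E\big\langle\mathbb E[\Phi_A(O_B)\mid\mathcal H,Y_B],\,\Phi_A(\hat O_B)\big\rangle\le\sqrt{b_A\,e^{1/J}a_A}.$$
Thus $a_A\le e^{1/J}b_A$. Together with $a_\emptyset\le(2\Lambda/\tau)^{|A|}a_A$, this proves (d).

**Induction.** Take the constant in $\varkappa$ large enough that $\varkappa\ge2\Lambda\eta/\tau$. Let $\zeta=\varkappa^{1/(4J)}\in[\tau,1]$ and
$$w_t(\ell)=\eta\,\zeta^{(\ell-4t-2)_+}.$$
For $\ell\ge2$ we have $w_t(\ell)\ge\tau^\ell$. We claim that, whenever all intervals have length at least two,
$$\Psi_t(\mathcal I)\le e^{t/J}\prod_{I\in\mathcal I}w_t(|I|),\qquad0\le t\le J.\tag{8}$$
Rule (a) gives the case $t=0$. Let $t\ge1$.

Suppose first that all intervals have length at least six. Using (b), trim at most two indices from each end, so that the sender owns neither the first two nor the last two indices of any interval. The sender's indices are three apart. After applying (d), all intervals therefore still have length at least two, and the induction hypothesis applies.

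Consider an interval of original length $\ell$ that receives $j$ cuts. Its pieces have lengths $\ell_0,\dots,\ell_j$ with sum at least $\ell-4-j$. Hence
$$\sum_i(\ell_i-4t+2)_+\ge(\ell-4t-2)_+-4Jj.$$
Its contribution to the bound is
$$(2\Lambda/\tau)^j\prod_iw_{t-1}(\ell_i)\le w_t(\ell)\Big(\frac{2\Lambda\eta}{\tau\zeta^{4J}}\Big)^j\le w_t(\ell).$$
This proves (8) in this case.

Otherwise, first remove the intervals of length at most five by (c). Each has $w_t=\eta$. The result is at most half the right side of (8), plus $Cke^{-cp}$. That right side is at least $\tau^k\ge p^{-\sqrt p}$, so its other half absorbs the error. This proves (8).

Taking $t=J$ and $\mathcal I=\{[k]\}$ gives $\Psi_J\le e\,\zeta^{k-8J}\le3\varkappa^{k/(4J)-2}$. ∎

### C.4 Proof of Theorem 1

Fix the coins, let $\phi$ indicate acceptance, and let $J$ be the number of messages. Consider one walk in (3).

**Conditioning.** The $h$ edges from $b_0$ to $b_h$ contain $k=hL$ consecutive triples of links. Each triple has one link of each party. From the $i$-th triple, select the link of party $i\bmod3$.

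For each such edge $f=(a',b')$, let $y_{f,i}=O_{f,i}\cdots O_{f,1}v_{a'}$. Let $\mathcal C$ be generated by the hidden vectors, all $y_{f,i}$ and all unselected rotations. The density $\varphi_S$ is $\mathcal C$-measurable. So, given $\mathcal C$, the selected rotations are independent and uniform subject to $O_{f,i}y_{f,i-1}=y_{f,i}$. In oriented bases of the spaces $y_{f,i}^\perp$, they are independent Haar elements of $SO(q-1)$.

Crossing $f$ forwards maps $\xi$ to $K(y_{f,3L},v_{b'})U_f\xi$. Crossing it backwards maps $\xi$ to $U_f^\top K(v_{b'},y_{f,3L})\xi$. In both cases the rotations act only between the spaces $y_{f,i}^\perp$. The inner product in (3) therefore has the form
$$\langle u,\,B_k\tilde O_kB_{k-1}\cdots B_1\tilde O_1B_0\,\xi\rangle.$$
Here the $\tilde O_i$ are the selected Haar elements or their transposes. The other objects are $\mathcal C$-measurable, with $\|B_i\|\le1$, $\|u\|\le q^2$ and $\|\xi\|=\|\xi_0\|$.

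**Applying Lemma 3.** Every contraction is a convex combination of orthogonal matrices. By multilinearity we may take the $B_i$ orthogonal. With $C_i=B_i\cdots B_0$, the product equals $C_kO_k'\cdots O_1'$, where the matrices $O_i'=C_{i-1}^\top\tilde O_iC_{i-1}$ are again independent and Haar.

Given $\mathcal C$, the protocol is a deterministic protocol on the $O_i'$. Lemma 3, with $p=q-1$ and $s=d^{2-\theta}$, bounds the absolute value of the walk's term by
$$\pi q^2\sqrt{3q}\;\varkappa^{k/(8J)-1}.$$

**Parameters.** For small $c$ we have $J\le\theta k/136$. Since $h\le\log d^\theta$ and $d^\theta\ge C$,
$$\varkappa\le Ch^2L^3D^hd^{-\theta/2}\le Ch^2d^{-13\theta/40}\le d^{-\theta/4}.$$
Hence $\varkappa^{k/(8J)-1}\le d^{-4}$. There are $|E|\le d/q$ edges to add, each with at most $D^{h+1}$ walks. The total is at most $Cd^{5/2+1/40}d^{-4}\le1/d$. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Lemma 4

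The density is the conditional expectation, at $\mu=0$, of the Gaussian likelihood ratio given $\Pi$. It is positive and smooth, because it is a normalized Laplace transform that is almost surely finite everywhere. It factorizes by Fact 6.

Let $W_{ji}$ be the noise in record $i$ of client $j$, and put $S_j=\mathbb E[\sum_iW_{ji}\mid\Pi]$. The score in $\mu_g$ is the sum of the $S_j$ over group $g$. By Fact 6, for $j\ne j'$,
$$\mathbb E\langle S_j,S_{j'}\rangle=\mathbb E\Big\langle\sum_iW_{ji},\sum_iW_{j'i}\Big\rangle=0.$$
It remains to show that $\Phi:=\mathbb E\|S_j\|^2=\sum_i\mathbb E\langle S_j,W_{ji}\rangle$ is at most $36n^2\epsilon^2$.

Let $P$ be the law of $(\Pi,W_{ji})$, and let $P'$ be the product of its marginals. Under $P'$, the variable $\langle S_j,W_{ji}\rangle$ has mean zero and second moment $\Phi$.

The law $P'$ arises by resampling one record before running the protocol. So privacy gives
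$$|P-P'|\le(e^\epsilon-1)P'+\nu+\nu',$$
where $\nu=(P-e^\epsilon P')_+\le P$ and $\nu'=(P'-e^\epsilon P)_+\le P'$ each have mass at most $\delta$. By Hölder's inequality, the integral of $\|S_j\|\|W_{ji}\|$ against either measure is at most $\sqrt\Phi\,(3d^4\delta)^{1/4}\le2\epsilon\sqrt\Phi$.

Thus $\mathbb E\langle S_j,W_{ji}\rangle\le6\epsilon\sqrt\Phi$. Summing over $i$ gives $\sqrt\Phi\le6n\epsilon$. ∎

### D.2 Proof of Lemma 5

After scaling by $\sqrt q$, the records (4) are standard Gaussian around $\lambda\sqrt q\,O_l$, in dimension at most $d^2$. Apply the entropy inequality of Fact 1 to the transcript density as a function of the rotations $O$. Integrating over transcripts and using Lemma 4 gives, under $\mathbb P_\emptyset$,
$$I(O;\Pi)\le\frac Cq\cdot\lambda^2q\cdot36N^2\le Cd^{2-2\theta}.$$

Treat the replies of one group in one round as a single message, and make the server's coins public. There are $3R$ messages. By Fact 6, the law $P_t$ of message $t$, given $O$ and the history, depends only on the history and its sender's rotations. Let $Q_t$ be its law given the history alone under $\mathbb P_\emptyset$. The chain rule gives
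$$\sum_t\mathbb E_\emptyset\,\mathrm{KL}(P_t\|Q_t)=I(O;\Pi).$$

Let the three parties simulate each message by Fact 4, writing the index with at most $2\log_2\iota+1$ bits. The simulation is exact under $\mathbb P_\emptyset$. It is also exact under $\mathbb P_E$, because $\mathbb P_E\ll\mathbb P_\emptyset$. Its expected length under $\mathbb P_\emptyset$ is at most $C(d^{2-2\theta}+R)$.

Abort if the length would exceed 100 times this bound. The resulting protocol has cost at most $d^{2-\theta}$. It aborts with probability at most $0.01$ under $\mathbb P_\emptyset$, and hence at most $0.01+1/d$ under $\mathbb P_E$, by Theorem 1.

For any set $A$ of transcripts, apply Theorem 1 again to the event "no abort and $\Pi\in A$". The two probabilities of $\Pi\in A$ differ by at most $0.01+2/d\le0.05$. ∎

### D.3 Proof of Theorem 2

Let $\bar Z_l=Z_l\mathbf 1\{\|Z_l\|\le4\}$. Rotation invariance gives $\mathbb E\bar Z_l=\kappa O_l$ for a scalar $\kappa=\kappa(\lambda)$. Taking $O_l=I$,
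$$\lambda-\kappa=\mathbb E[Z_{11}\mathbf 1\{\|Z\|>4\}].$$
This vanishes at $\lambda=0$. Its derivative in $\lambda$ is $\sqrt q\,\mathbb E[Z_{11}\mathbf 1\{\|Z\|>4\}\operatorname{tr}W]$. Since $\mathbb P[\|Z\|>4]\le e^{-q/2}$, the derivative has absolute value at most $Cqe^{-q/4}\le1/2$. Hence $\lambda/2\le\kappa\le2$.

Let $m_g\ge m/5$ be the size of group $g$. For a record $z$ with label $g$, define a symmetric matrix by
$$x^\top H(z)x=c_0\Big[\frac m{m_g}\sum_{l=(u\to w)\text{ of party }g}\big(\kappa\|x_u\|^2+\kappa\|x_w\|^2-2\langle x_w,\bar Z_lx_u\rangle\big)-\kappa\Delta\|x\|^2\Big],$$
padded with zeros to dimension $d$. Then $\|H(z)\|\le Cc_0$.

Let $\chi$ be a fixed smooth function that equals one near zero and vanishes on $[1,\infty)$. Set
$$f(x;z)=\tfrac12\,\chi(\|x\|^2)\,x^\top H(z)x.\tag{9}$$
For a small absolute $c_0$, Assumption 1 holds. Also $\nabla f(0;z)=0$, and $\nabla^2F(0)=c_0\kappa(\mathcal L-\Delta I)$ on the coordinates in use.

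By Lemma 1, a certifier with tolerance at most $c_0\kappa\Delta/2$ accepts with probability at least $0.66$ under $\mathbb P_\emptyset$ and at most $0.35$ under $\mathbb P_E$. This contradicts Lemma 5. ∎

### D.4 Proof of Lemma 6

Every query has $\|u_{t-1}\|\le1$, so it has sensitivity at most $2/n$. By Fact 5, privacy holds if
$$N\ge C\sigma^{-1}\sqrt{RT\log(1/\delta)}=\tilde O(\sqrt{dT}/\gamma).$$

Let $\hat H=\frac1m\sum_j\hat H_j$. The matrix Hoeffding inequality (Tropp, 2012) gives, with probability $1-\omega$,
$$\|\hat H-\nabla^2F(x)\|\le C\sqrt{\log(d/\omega)/(mn)}\le\gamma/8.$$
Condition on such data and put $B=(1-\gamma/2)I-\hat H$. Without stopping, the recursion gives
$$u_t=\sigma\sum_{i\le t}\mathsf U_{t-i}(B)\,g_i,$$
where the $g_i$ are independent standard Gaussian vectors and the $\mathsf U_j$ are Chebyshev polynomials of the second kind.

If $\lambda_{\min}(\nabla^2F(x))\ge-\gamma/4$, the spectrum of $B$ lies in $[-1,1]$, where $|\mathsf U_j|\le j+1$. Each $u_t$ then has covariance at most $\sigma^2R^3I$. By Gaussian concentration, $\|u_t\|\le1$ for all $t\le R$ with probability $1-\omega$.

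If $\lambda_{\min}(\nabla^2F(x))\le-\gamma$, then $B$ has an eigenvalue $b\ge1+3\gamma/8$. The corresponding coordinate of $u_R$ is Gaussian with standard deviation at least
$$\sigma\,\mathsf U_{R-1}(b)\ge\sigma\big(b+\sqrt{b^2-1}\big)^{R-1}\ge\sigma e^{(R-1)\sqrt\gamma/2}\ge1/\omega.$$
So the test rejects with probability at least $1-\omega$. ∎

### D.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The upper bound is Lemma 6.

For the lower bound, split the clients into two groups, each containing at most two thirds of them. Records in group $g$ are $\mathcal N(\mu_g,I_d)$. Let $\lambda=\min\{1,\sqrt d/(100N)\}$ and $\psi=\mathbb E\operatorname{sign}\mathcal N(\lambda,1)\ge\lambda/2$. Use the loss (9) with
$$H(z)=c_0\operatorname{diag}\big(\tfrac23\psi-\operatorname{sign}z_i\big).$$

Independently for each coordinate, choose one group uniformly. Draw its mean uniformly from $[0,\lambda]$, and set the other group's mean to zero. The Hessian $\nabla^2F(0)$ is then always positive semidefinite.

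Average Lemma 4 over this prior. There are a coordinate $i$ and values of the other coordinates such that, for $g=1,2$,
$$\frac1\lambda\int_0^\lambda I_g(t)\,dt\le\frac{72N^2}d.$$
Here $I_g(t)$ is the transcript's Fisher information in $\mu_{g,i}$, when $\mu_{g,i}=t$ and the other group's $i$-th mean is zero.

Write $\mathsf p_{a,b}$ for the transcript density with $i$-th means $(a,b)$. Integrating the derivative of $\sqrt{\mathsf p}$ shows that $\sqrt{\mathsf p_{\lambda,0}}$ and $\sqrt{\mathsf p_{0,\lambda}}$ are each within $5\lambda N/\sqrt d$ of $\sqrt{\mathsf p_{0,0}}$ in $L^2$. The product form gives $\mathsf p_{0,0}\mathsf p_{\lambda,\lambda}=\mathsf p_{\lambda,0}\mathsf p_{0,\lambda}$. Therefore
$$\mathrm{TV}(\mathsf p_{0,0},\mathsf p_{\lambda,\lambda})\le\|\sqrt{\mathsf p_{0,0}}-\sqrt{\mathsf p_{\lambda,\lambda}}\|_2=\|\sqrt{\mathsf p_{\lambda,0}}-\sqrt{\mathsf p_{0,\lambda}}\|_2\le0.1.$$
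At means $(0,0)$ the Hessian is positive semidefinite. At $(\lambda,\lambda)$ it has the eigenvalue $-c_0\psi/3$. Hence $\gamma_\infty\ge c\lambda$. ∎

*Proof of Corollary 1.* For (i), apply Theorem 2 with $L=1$ and $\theta=C\sqrt{R/\log d}$. For (ii), apply it with $L=\lfloor c/\sqrt\gamma\rfloor$, and use Lemma 6 for the upper bound. ∎

## E Omitted Proofs in Section 6

### E.1 Proof of Theorem 4

(i) Let each record consist of two independent records of the form (4), with separate rotations. Add two copies of the loss (9), centered at points at distance three from each other.

Once one half of every record is fixed, the protocol is ICRL-DP in the other half. By Lemma 5, the transcript laws under $\mathbb P_\emptyset\otimes\mathbb P_E$ and $\mathbb P_E\otimes\mathbb P_\emptyset$ are each within $0.05$ of the law under $\mathbb P_\emptyset\otimes\mathbb P_\emptyset$. On an even mixture of the first two, the protocol therefore picks the $\mathbb P_\emptyset$ point with probability at most $0.55$. By Lemma 1, a correct protocol would do so with probability at least $0.98\cdot\frac23>0.65$.

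(ii) The server publishes a Gaussian Johnson–Lindenstrauss map $S$ into $C\log(mnT/\omega)$ dimensions. With probability $1-\omega/4$, it preserves within a factor two the norms of all $mnT$ record gradients and all $T$ averaged gradients.

For each candidate, every client averages the vectors $S\nabla f(x;z)$ clipped to norm two. It adds the noise of Fact 5, using half the privacy budget. Let $\hat g$ be the norm of the server's average. By concentration of bounded vectors and of the noise, with probability $1-\omega/2$ every candidate satisfies
$$\tfrac12\|\nabla F(x)\|-\beta\le\hat g\le2\|\nabla F(x)\|+\beta,\qquad\beta=\tilde O\big(\sqrt T/N+1/\sqrt{mn}\big).$$

With the other half of the budget, run Algorithm 1 on all candidates in parallel. Use failure parameter $\omega/(10T)$ and
$$\gamma=\max\big\{4\sqrt\alpha,\ \tilde O(\sqrt{dT}/N+1/\sqrt{mn})\big\}.$$
If $\gamma>1$, skip this test. Return any candidate that is not rejected and has $\hat g\le2\alpha+\beta$.

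By Lemma 6, with probability $1-\omega$ the $\alpha$-SOSP qualifies, and every qualifying point has $\|\nabla F(x)\|\le4\alpha+4\beta$ and $\nabla^2F(x)\succeq-\gamma I$. This gives the stated $\alpha'$. ∎

### E.2 Proof of Corollary 2

The parallelogram law gives
$$2D\|x\|^2-x^\top\mathcal Lx=\sum_{\text{links }u\to w}\|x_w+O_{u\to w}x_u\|^2+\sum_{\text{nodes }w}(2D-2\deg w)\|x_w\|^2.$$
The right side is $\|Xx\|^2$ for a matrix $X$ with at most $3d$ rows, each known to one party. Thus $\|X\|^2=2D-\lambda_{\min}(\mathcal L)$.

Take $L=\lfloor c/\sqrt\gamma\rfloor$. By Lemma 1, an estimate of $\|X\|$ within a factor $1\pm\gamma$ distinguishes $\mathbb P_\emptyset$ from $\mathbb P_E$ with constant advantage. This remains true when the entries are rounded to $O(\log d)$ bits.

Order the rows by party and pass the memory state from one party to the next. This gives a blackboard protocol with $3P$ messages and cost $3PM$, to which Theorem 1 applies. ∎
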